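# The Cost of Achieving the Best Moving Portfolio in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordentlich and Cover computed the exact cost of matching the best constant rebalanced portfolio. We ask for the corresponding cost when the comparator moves. For $d$ assets, $T$ rounds and $L_1$-path length at most $C$, Zhang, Wang, Zhao and Jamieson showed that the minimax dynamic regret has order $\sqrt{dTC}$, up to a logarithmic factor. We prove that it equals $(1+o(1))\sqrt{\kappa_dTC}$ throughout the range $d\ln T\ll\sqrt{dTC}\ll T$. For two assets $\kappa_2=s_\star$, and for many assets $\kappa_d\sim2s_\star d$. Here $s_\star\approx0.69$ is the oscillation threshold of an explicit Sturm–Liouville equation. The hardest comparators hold assets that win only a few times between trades, so the limit is a Poisson prediction game. We solve its one-dimensional case exactly, using a potential that is unchanged when the comparator pays to move.

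## 1 Introduction

In online portfolio selection (OPS), a learner chooses a portfolio $\mathbf w_t$ in the simplex $\Delta_d$, observes returns $\mathbf x_t\in\mathbb R_+^d$, and suffers the loss $\ell_t(\mathbf w_t)=-\ln(\mathbf w_t^\top\mathbf x_t)$ (Cover, 1991). The value of this game is known very precisely. Against the best constant portfolio, the minimax regret is $\frac{d-1}2\ln T+O_d(1)$ (Ordentlich and Cover, 1998). Since regret is the logarithm of a wealth ratio, its leading constant is an exponent in the wealth guarantee.

A changing market calls for a changing benchmark. The dynamic regret (Zinkevich, 2003) against $\mathbf u_1,\dots,\mathbf u_T\in\Delta_d$, and the path length of this sequence, are
$$\text{D-Reg}_T=\sum_{t=1}^T\ell_t(\mathbf w_t)-\sum_{t=1}^T\ell_t(\mathbf u_t),\qquad P_T=\sum_{t=2}^T\|\mathbf u_t-\mathbf u_{t-1}\|_1 .$$
We write $\mathcal R_{d,T}(C)$ for the minimax dynamic regret over all markets and all comparators with $P_T\le C$.

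### 1.1 Related Work and Research Question

With bounded gradients, the optimal dynamic regret has order $\sqrt{T(1+P_T)}$ for convex losses (Zhang, Lu and Zhou, 2018). For exp-concave losses it improves to $T^{1/3}P_T^{2/3}$, up to logarithms (Baby and Wang, 2021; Wang, Zhao and Zhou, 2026; Li et al., 2026). Portfolio gradients are unbounded, and Zhang, Wang, Zhao and Jamieson (2026) discovered that the improvement then disappears:
$$\max\big\{d\ln T,\ \min\{T,\sqrt{dTC}\}\big\}\ \lesssim\ \mathcal R_{d,T}(C)\ \lesssim\ d\ln T+\sqrt{dTC\ln T}.$$
Their hard instance keeps the comparator near a vertex of the simplex, where the Gaussian approximation behind the static formula does not apply. It is therefore unclear whether that formula has a dynamic counterpart at all. We ask:

> *Does the minimax dynamic regret of OPS have a leading constant, and what is it?*

### 1.2 Our Results

For $s>0$ and $z\ge0$, let
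$$D_s(z)=1+\sum_{1\le j\le z}\frac{(j-z)^j}{j!}\,e^{-j(1+s/z)} .$$
This function is continuous and positive. Let $A_s$ solve
$$(D_sA_s')'+\frac{\partial_sD_s}{z}\,A_s=0,\qquad A_s(0)=0,\quad A_s'(0)=1,\tag{1}$$
where primes denote derivatives in $z$. Our constant is
$$s_\star=\sup\{s>0:\ A_s\text{ has a zero in }(0,\infty)\}.$$
Numerical integration gives $s_\star\approx0.69$. This decimal is not certified, and no proof uses it.

| Assets | Zhang et al. (2026) | This paper, up to a factor $1+o(1)$ |
|---|---|---|
| $d=2$ | $\widetilde\Theta(\sqrt{TC})$ | $\sqrt{s_\star TC}\approx0.83\sqrt{TC}$ |
| any $d$ | $\widetilde\Theta(\sqrt{dTC})$ | $\sqrt{\kappa_dTC}$, with $s_\star\le\frac{\kappa_d}{d-1}\le2s_\star$ |
| $d\to\infty$ | $\widetilde\Theta(\sqrt{dTC})$ | $\sqrt{2s_\star dTC}\approx1.18\sqrt{dTC}$ |

*Table 1: The minimax dynamic regret when $d\ln T\ll\sqrt{dTC}\ll T$.*

- **Sharp Minimax Regret.** The leading constant exists for every $d$, and we identify it for two assets and for many assets (Theorem 2).
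- **A Finite-Time Guarantee.** The many-asset constant gives an upper bound for all $d$, $T$ and $C$ (Theorem 3). Not knowing $T$ or $C$ costs only an additive $O(\ln T)$ (Corollary 4).
- **An Exactly Solvable Poisson Game.** We compute the Laplace transform in time of the Shtarkov integral of a Poisson process with a total-variation penalty on its intensity (Proposition 5). This is the source of (1).

**Organization.** Section 2 gives the setup and further related work. Section 3 states the portfolio results and introduces the Poisson game. Section 4 solves the game, and Section 5 concludes. The appendices contain the full proofs.

## 2 Problem Setup and Related Work

### 2.1 Notation and Setup

Throughout, $d,T\ge2$, and the only assumption on the market is $\mathbf x_t\ne0$. For a word $y\in[d]^T$, put $p_{\mathbf u}(y)=\prod_tu_{t,y_t}$. We start from a classical identity (Shtarkov, 1987; Cesa-Bianchi and Lugosi, 2006, Chapters 9–10).

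**Lemma 1.** $\displaystyle\mathcal R_{d,T}(C)=\ln\sum_{y\in[d]^T}\ \sup_{\mathbf u:\,P_T\le C}p_{\mathbf u}(y)$.

To recall why, note that the learner's final wealths on the markets $\mathbf x_t=\mathbf e_{y_t}$ form a probability distribution on words. Conversely, splitting the initial wealth among words according to a distribution $Q$ earns $\sum_yQ(y)\prod_tx_{t,y_t}$ on every market. The comparator earns the same expression with $p_{\mathbf u}$ in place of $Q$. The best choice is thus $Q\propto\sup_{\mathbf u}p_{\mathbf u}$.

We also work in continuous time. A *configuration* $\omega$ is a finite subset of $[0,t]$. We write $d\omega$ for Lebesgue measure on increasing $n$-tuples, summed over $n\ge0$, so that $e^{-t}d\omega$ is the law of a unit-rate Poisson process. A *path* is a nonnegative step function $\mu$ on $[0,t]$, whose steps may be single points. Its likelihood is
$$L_\mu(\omega)=e^{-\int_0^t\mu}\prod_{\tau\in\omega}\mu(\tau).$$
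Let $\mathrm{TV}(\mu)$ be its total variation within $[0,t]$, and $\mathrm{Up}(\mu)$ the sum of its upward jumps. Put
$$V(\mu)=\mu(0)+\mathrm{Up}(\mu)=\tfrac12\big(\mu(0)+\mathrm{TV}(\mu)+\mu(t)\big).$$
Suprema over paths can be restricted to countable families, so they are measurable.

### 2.2 Related Work

**Log Loss with Large Comparator Classes.** Entropy methods give rates, but not leading constants (Bilodeau, Foster and Roy, 2020; Jia, Polyanskiy and Rakhlin, 2025). Mourtada (2023) expresses the regret of convex Gaussian models through intrinsic volumes. Koolen and de Rooij (2013) give upper bounds for drifting parameters. Constants have been studied for sources with a fixed number of switches (Merhav, 1993) and for renewal processes (Flajolet and Szpankowski, 2002). We know of no earlier determination of the leading constant for portfolios under a path-length budget.

**Tools from Other Areas.** Poissonization is standard in universal coding (e.g., Acharya et al., 2014). Our lower bounds use the near-vertex geometry of Zhang et al. (2026). The slope-clipping recursion in Section 4 is a continuous-time form of the fused-lasso dynamic program of Johnson (2013). The function $W$ used there is the scale function of a Poisson process with drift (see Kyprianou, 2014). We prove every property of these objects that we use.

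## 3 Sharp Dynamic Regret for Online Portfolio Selection

### 3.1 Minimax Constant under the Standard Path Length

We consider sequences of parameters $(d,T,C)$ along which
$$\frac{\sqrt{dTC}}{d\ln T}\to\infty\qquad\text{and}\qquad\frac{\sqrt{dTC}}{T}\to0.\tag{2}$$
These conditions say that the dynamic term dominates the static term and remains sublinear.

**Theorem 2.** *There are constants $\kappa_d$ such that, along every sequence satisfying (2),*
$$\mathcal R_{d,T}(C)=(1+o(1))\sqrt{\kappa_dTC}.$$
*They satisfy $s_\star(d-1)\le\kappa_d\le2s_\star(d-1)$, and*
$$\kappa_2=s_\star,\qquad\lim_{d\to\infty}\frac{\kappa_d}{d}=2s_\star .$$

The factor two between the extremes has a financial meaning. With two assets, each purchase of the small holding is a sale of the large one, and the path length counts both. With many assets, small holdings finance each other, and the large holding hardly moves.

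**Theorem 3.** *For all $d,T\ge2$ and $C\ge0$,*
$$\mathcal R_{d,T}(C)\le\sqrt{2s_\star\,dT(C+2)}+\tfrac12\ln T+1 .$$

**Corollary 4.** *For each $d$, a single algorithm guarantees $\text{D-Reg}_T\le\mathcal R_{d,T}(P_T+1/T)+O(\ln T)$ for every horizon, market and comparator sequence. It therefore attains the constants of Theorem 2 without knowing $T$ or $C$.*

### 3.2 Reduction to a Poisson Game

Define the penalized Shtarkov integrals
$$Z(t)=\int\sup_\mu L_\mu(\omega)e^{-V(\mu)}\,d\omega,\qquad Z_k(t)=\int\sup_{\mu_1,\dots,\mu_k}e^{-V_k(\mu)}\prod_{i=1}^kL_{\mu_i}(\omega_i)\,d\omega_1\cdots d\omega_k,$$
where $V_k(\mu)=\sum_iV(\mu_i)+V(\sum_i\mu_i)$. The $k$ paths represent small holdings. The last term of $V_k$ charges the movement of the large holding.

Concatenating paths shows that $\ln Z$ and $\ln Z_k$ are superadditive. They are also nonnegative, so Fekete's lemma gives
$$\sigma:=\lim_{t\to\infty}\frac{\ln Z(t)}t=\sup_{t>0}\frac{\ln Z(t)}t,\qquad\sigma_k:=\lim_{t\to\infty}\frac{\ln Z_k(t)}t=\sup_{t>0}\frac{\ln Z_k(t)}t.\tag{3}$$

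The substitution $\mu(\tau)\mapsto\lambda\mu(\lambda\tau)$ preserves $L_\mu(\omega)\,d\omega$ and multiplies variations by $\lambda$. We call this *scaling*. It shows that multiplying the penalty by $\lambda$ turns $Z(t)$ into $Z(t/\lambda)$, and likewise for $Z_k$. Since $\sum_iV(\mu_i)\le V_k(\mu)\le2\sum_iV(\mu_i)$, with equality on the right when $k=1$,
$$\sigma_1=\sigma/2,\qquad k\sigma/2\le\sigma_k\le k\sigma.\tag{4}$$

**Proof Sketch of Theorem 2.** We show that $\kappa_d=2\sigma_{d-1}$. For the upper bound, we embed the rounds in continuous time, so that each asset becomes a Poisson process. Assets contribute only lower-order terms while their weights are large, and at least one weight is always large. For the lower bound, we discretize a nearly optimal Poisson strategy and repeat it. With many assets, we stagger the repetitions so that the small holdings have constant total weight. It remains to show that $\sigma=s_\star$, which is the subject of the next section. ∎

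## 4 Exact Solution of the Poisson Game

### 4.1 The Laplace Transform and the Constant

Let $Z^{(m)}(t)$ be $Z(t)$ with paths restricted to values in $[0,m]$, and let $\rho(m)$ be its growth rate, as in (3). Charging for a final move to level $m$ gives
$$Y_m(t)=\int\sup_{0\le\mu\le m}L_\mu(\omega)\,e^{-V(\mu)-(m-\mu(t))}\,d\omega .$$
For fixed $s>0$, define
$$W(z,r)=\sum_{0\le j\le zr}w_j(z,r),\qquad w_j(z,r)=\frac{(j-zr)^j}{j!}e^{(z+s)(r-j/z)}$$
for $r\ge0$, with $w_0=e^{(z+s)r}$. Set $W=0$ for $r<0$. Note that $W(z,1)=e^{z+s}D_s(z)$. Finally, put
$$B_s(z)=sW(z,1)A_s'(z)-\Big(1+s\int_0^1W(z,r)\,dr\Big)A_s(z).\tag{5}$$

**Proposition 5.** *For every $m>0$ and $s>\rho(m)$,*
$$\int_0^\infty e^{-st}Y_m(t)\,dt=\frac{e^s}{B_s(m)}.$$
*Moreover, $\rho(m)$ is the largest zero of $s\mapsto B_s(m)$.*

Letting $m\to\infty$ identifies the constant.

**Theorem 6.** *The function $A_s$ has a positive zero for every $s\in(0,\sigma)$ and for no $s>\sigma$. Hence $\sigma=s_\star$. In addition, $0.47<s_\star\le8$.*

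The same method shows that high levels are cheap, which the reduction in Section 3.2 needs.

**Lemma 7.** *For $0\le\alpha<m$,*
$$\int\sup_{\alpha\le\mu\le m}L_\mu(\omega)e^{-\mathrm{TV}(\mu)/2}\,d\omega\le(1+m)\,e^{t\min\{4/\alpha,\,8\}}.$$

### 4.2 Potential-based Analysis

Let $f_t(z)$ be the best penalized likelihood of a path ending at level $z$, and let $r=-(\ln f_t)'$ be its *slope*. At level $z$, the slope rises at unit speed and drops by $1/z$ at each point of $\omega$. The option to move clips it to $[0,1]$. The difficulty is that clipping also raises $f_t(z)$, by an amount that depends on other levels.

We use a potential $\int f_t(z)\phi(z,r)\,dz$ whose integrand is an exact derivative wherever $r\notin(0,1)$. Clipping then has no effect on it. Inside $[0,1]$, we take $\phi(z,\cdot)$ to be an eigenfunction of the slope dynamics, with the same eigenvalue $s$ at every level. Equation (1) is the condition under which these two requirements are compatible.

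## 5 Conclusion

The minimax dynamic regret of OPS has a leading constant throughout the range where movement dominates and regret is sublinear. The number $s_\star$ determines this constant for two assets and for many assets.

Two questions remain open. For fixed $d\ge3$, we characterize $\kappa_d$ as a growth rate, but our explicit bounds locate the regret only within a factor $\sqrt2$. Also, our algorithms use normalized maximum likelihood, and we do not know whether an efficient algorithm attains the same constants.

## Appendix A. Omitted Proofs for Section 3

This appendix uses Theorem 6 and Lemma 7, which are proved independently in Appendix B.

### A.1 Proofs of Theorem 3 and Corollary 4

**Embedding.** Take $\mathbf u\in\Delta_d^n$, a word $y\in[d]^n$, and times $0=\tau_0<\tau_1<\dots<\tau_n<n$. Let $\omega_i=\{\tau_t:y_t=i\}$. Let $\mu_i=u_{t,i}$ on $(\tau_{t-1},\tau_t]$, with the first and last values extended to cover $[0,n]$. Since $\sum_i\mu_i=1$,
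$$\prod_iL_{\mu_i}(\omega_i)=e^{-n}p_{\mathbf u}(y).$$
The map $(y,\tau)\mapsto(\omega_1,\dots,\omega_d)$ is injective and preserves measure. The times range over a set of volume $n^n/n!\ge e^n/(e\sqrt n)$. So, for any class of comparators, a function $F\ge0$ with $F(\omega_1,\dots,\omega_d)\ge e^{-n}\sup_{\mathbf u}p_{\mathbf u}(y)$ for all $(y,\tau)$ satisfies
$$\sum_y\sup_{\mathbf u}p_{\mathbf u}(y)\le e\sqrt n\int F\,d\omega_1\cdots d\omega_d.\tag{6}$$
We may also divide the rounds into consecutive pieces of lengths $n_j$, and embed each piece in its own interval of length $n_j$. Then (6) holds with the factor $\prod_je\sqrt{n_j}$.

**Proof of Theorem 3.** The embedded paths satisfy $\sum_iV(\mu_i)=1+P_T/2$. For $\lambda>0$, apply (6) with
$$F=e^{\lambda(C+2)/2}\prod_i\sup_\mu L_\mu(\omega_i)e^{-\lambda V(\mu)}.$$
By scaling, (3) and Theorem 6, each factor of the product integrates to $Z(T/\lambda)\le e^{s_\star T/\lambda}$. Lemma 1 gives
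$$\mathcal R_{d,T}(C)\le\frac{\lambda(C+2)}2+\frac{s_\star dT}\lambda+\ln(e\sqrt T).$$
Optimizing over $\lambda$ proves the theorem. ∎

**Proof of Corollary 4.** For each $T$ and each integer $0\le j\le2T^2$, give a fraction at least $1/(T(T+1)(2T^2+1))$ of the initial wealth to the minimax algorithm with horizon $T$ and budget $j/T$. Continue that algorithm arbitrarily after its horizon. At time $T$, use the guarantee for $j=\lceil TP_T\rceil$. ∎

### A.2 Upper Bounds in Theorem 2

In both cases below, we choose a parameter $\lambda\to\infty$ and set
$$\alpha=\frac{\ln\lambda}{\lambda},\qquad\varepsilon=(\ln\lambda)^{-1/4}.$$
By scaling and Lemma 7, on an interval of length $n$,
$$\int\sup_{\alpha\le\mu\le1}L_\mu(\omega)e^{-\varepsilon\lambda\mathrm{TV}(\mu)/2}\,d\omega\le(1+\lambda)\exp\Big(\frac{4n}{\lambda\sqrt{\ln\lambda}}\Big).\tag{7}$$

**Case 1 (fixed $d$).** Let $\lambda=\sqrt{2\sigma_{d-1}T/C}$. Implicit constants may depend on $d$.

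Given a comparator, cut $[T]$ greedily into at most $1+2dC$ *epochs*, each of internal path length at most $1/(2d)$. In each epoch, an asset of largest initial weight keeps weight at least $1/(2d)$, which eventually exceeds $\alpha$. Call it the *leader*.

The *low window* of an asset runs from the first to the last round of the epoch in which its weight is at most $\alpha$. It may be empty, as it is for the leader. The rest of the epoch forms at most two *high windows* of that asset, on which its weight exceeds $\alpha$.

A *pattern* records the epochs, leaders and windows. It cuts $[T]$ into at most $K=\lceil2d(1+2dC)\rceil$ pieces. Since $T/K=O(\lambda^2)$, there are at most $(eT/K)^Ke^{O(K)}=\lambda^{O(K)}$ patterns. Fix a pattern and embed its pieces separately. The factor in (6) is again $\lambda^{O(K)}$, and every window becomes a fixed time interval.

Within an epoch, let $\mu_i^{\rm lo}$ equal $\mu_i$ on its low window and zero elsewhere, for each of the $d-1$ non-leaders. If $\delta=\mathbf u_t-\mathbf u_{t-1}$, then $\sum_i\delta_i=0$. Hence every set $S$ of assets satisfies
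$$\sum_{i\in S}|\delta_i|+\Big|\sum_{i\in S}\delta_i\Big|\le\|\delta\|_1 .$$
Apply this to the assets whose low windows contain both $t-1$ and $t$. All other jumps of $\mu_i^{\rm lo}$ occur at the ends of its window and have size at most $\alpha$. Therefore
$$\sum_{\text{epochs}}V_{d-1}(\mu^{\rm lo})\le C/2+O(K\alpha).$$
The variations within high windows sum to at most $C$. It follows that $e^{-T}p_{\mathbf u}(y)$ is at most
$$e^{(1+\varepsilon)\lambda C/2}\,\lambda^{O(K)}\prod_{\text{epochs}}\Big[e^{-\lambda V_{d-1}(\mu^{\rm lo})}\prod_iL_{\mu_i^{\rm lo}}\Big]\prod_{\text{high windows}}\Big[L_{\mu_i}e^{-\varepsilon\lambda\mathrm{TV}(\mu_i)/2}\Big],$$
where each likelihood uses only the points of its asset in its window.

The brackets involve disjoint parts of the configurations, so we can maximize and integrate them separately. An epoch of length $n$ contributes at most $Z_{d-1}(n/\lambda)\le e^{\sigma_{d-1}n/\lambda}$. High windows are bounded by (7). Summing over patterns gives
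$$\mathcal R_{d,T}(C)\le(1+\varepsilon)\frac{\lambda C}2+(\sigma_{d-1}+o(1))\frac T\lambda+O\big((1+C)\ln\lambda\big).$$
Under (2), $C\ln\lambda=o(\lambda C)$ and $\ln\lambda=O(\ln T)=o(\sqrt{TC})$. Thus
$$\mathcal R_{d,T}(C)\le(1+o(1))\sqrt{2\sigma_{d-1}TC}.\tag{8}$$

**Case 2 ($d\to\infty$).** Let $\lambda=\sqrt{2\sigma dT/C}$. By (2), $\lambda\to\infty$ and $\lambda=O(T)$.

Repeat the argument with a single epoch $[T]$ and no leader. There are at most $T^{2d}$ patterns, each with at most $2d+1$ pieces. Use the uncoupled penalty, for which $\sum_iV(\mu_i^{\rm lo})\le C/2+d\alpha$. Each of the $d$ low windows contributes at most $Z(T/\lambda)\le e^{\sigma T/\lambda}$. There are at most $2d$ high windows, of total length at most $dT$. Hence, with absolute implicit constants,
$$\mathcal R_{d,T}(C)\le(1+\varepsilon)\frac{\lambda C}2+(\sigma+o(1))\frac{dT}\lambda+O(d\ln T)=(1+o(1))\sqrt{2\sigma dTC}.\tag{9}$$

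### A.3 Lower Bounds and Proof of Theorem 2

For arrays $c$ and $\theta$, write $\mathrm{Poi}(c;\theta)$ for the product of the Poisson probabilities of the counts $c$ with means $\theta$. We view the rows of $\theta$ as paths.

**Lemma 8.** *Let $(k,\mathsf V,\bar\sigma)$ be either $(1,V,\sigma)$ or $(k,V_k,\sigma_k)$, and let $0<s<\bar\sigma$. There are an integer $N$, a finitely supported distribution $\pi$ on $\mathbb N^{k\times N}$, and arrays $\theta(c)\in\mathbb R_+^{k\times N}$ such that*
$$h:=\sum_c\pi(c)\ln\frac{\mathrm{Poi}(c;\theta(c))}{\pi(c)}\qquad\text{and}\qquad v:=\sum_c\pi(c)\mathsf V(\theta(c))$$
*satisfy $v>0$ and $h\ge2\sqrt{sNv}$.*

*Proof.* Choose $t$ for which the corresponding Shtarkov integral exceeds $e^{st}$. Restrict the paths to be constant on $N=2^j$ cells of length $\delta=t/N$.

For almost every configuration, the restricted supremum increases to the unrestricted one as $j\to\infty$. Indeed, any vector of paths can be approximated on a fine grid while keeping its sequence of values and its values at the configuration points. By monotone convergence, for some $N$,
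$$\sum_c\sup_\theta\mathrm{Poi}(c;\theta)\,e^{-\mathsf V(\theta)/\delta}>e^{sN\delta},$$
where $c$ records the cell counts and $\theta=\delta\mu$.

Keep finitely many positive terms, with near-maximizers $\theta(c)$, so that the inequality persists. Let $\pi$ be proportional to these terms. Then $h-v/\delta$ is the logarithm of their sum, so
$$h>sN\delta+v/\delta\ge2\sqrt{sNv}.$$
If $v=0$, every $\theta(c)$ would vanish and the sum would be at most one. ∎

We keep $s$, $N$, $\pi$ and $\theta$ fixed, and use two elementary estimates.

First, given $G$, fix integers $G_c\ge0$ summing to $G$ with $|G_c-G\pi(c)|<1$. Call a list $(c^1,\dots,c^G)$ *balanced* if each $c$ occurs $G_c$ times. Every balanced list has $\sum_g\mathsf V(\theta(c^g))=Gv+O(1)$. By Stirling's formula,
$$\sum_{\text{balanced}}\ \prod_g\mathrm{Poi}(c^g;\theta(c^g))\ge e^{Gh-O(\ln G)}.\tag{10}$$

Second, consider a *cell* of $n$ rounds in which the comparator holds $\theta_i/n$ of each asset $i<d$ and the remainder in asset $d$. Write $|\cdot|$ for the sum of entries, and suppose $|c|,|\theta|\le n/2$. The words with $c_i$ occurrences of each $i<d$ have total probability
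$$\mathrm{Poi}(c;\theta)\,\frac{n!\,e^{|\theta|}}{(n-|c|)!\,n^{|c|}}\Big(1-\frac{|\theta|}n\Big)^{n-|c|}\ \ge\ \mathrm{Poi}(c;\theta)\,e^{-(|c|^2+|\theta|^2)/n}.\tag{11}$$
This uses $\ln(1-x)\ge-x-x^2$ for $0\le x\le1/2$.

Fix $\eta\in(0,1)$. In both constructions below, unused assets have zero weight and zero count. In leftover rounds, the comparator holds only asset $d$ and the outcome is $d$.

**Case 1 (fixed $d$).** Apply Lemma 8 to $(d-1,V_{d-1},\sigma_{d-1})$. Set
$$G=\Big\lfloor(1-\eta)\sqrt{TC/(2Nv)}\Big\rfloor,\qquad n=\lfloor T/(GN)\rfloor .$$
Both tend to infinity by (2). Form $G$ consecutive blocks of $N$ cells. To a balanced list, associate the words with counts $c^g$ in block $g$, and the comparator with weights $\theta(c^g)/n$ there. For large $T$,
$$P_T\le\frac{2(Gv+O(1))}n=(1+o(1))\frac{2G^2Nv}T\le C .$$
Different lists give disjoint sets of words. Lemma 1, (10) and (11) yield
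$$\mathcal R_{d,T}(C)\ge Gh-o(G)\ge(1-\eta-o(1))\sqrt{2sTC}.\tag{12}$$

**Case 2 ($d\to\infty$).** Apply Lemma 8 to $(1,V,\sigma)$. Set
$$G=\lfloor(d-1)/N\rfloor,\qquad J=\Big\lfloor(1-\eta)\sqrt{TC/(2Gv)}\Big\rfloor,\qquad n=\lfloor T/J\rfloor .$$
By (2), $G,J\to\infty$ and $G/n\to0$. Form $J$ cells, and $N$ teams of $G$ assets chosen among the first $d-1$. At each cell $j\le J-N+1$, team $j\bmod N$ starts a block of $N$ cells. The block uses a balanced list, with one entry for each member of the team.

In each of the cells $N,\dots,J-N+1$, the teams occupy all $N$ positions within a block. Since the lists are balanced, the total weight of the teams is the same in all these cells. So asset $d$ moves only near the two ends of the horizon, by $O(G/n)$ in total. Eventually,
$$P_T\le\frac{2J(Gv+O(1))+O(G)}n\le C .$$
The logarithmic loss in (11) is $O(G^2/n)=o(G)$ per cell. Summing over all choices of the $J-N+1$ lists gives
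$$\mathcal R_{d,T}(C)\ge JGh-o(JG)\ge(1-\eta-o(1))\sqrt{2s\,dTC}.\tag{13}$$

**Combining All.** Let $\eta\downarrow0$ and $s\uparrow\bar\sigma$. For fixed $d$, (8) and (12) prove the asymptotic formula with $\kappa_d=2\sigma_{d-1}$. By (4) and Theorem 6, $\kappa_2=s_\star$ and $s_\star(d-1)\le\kappa_d\le2s_\star(d-1)$.

For $d\to\infty$, (9) and (13) give $\mathcal R_{d,T}(C)\sim\sqrt{2s_\star dTC}$. Now, for each $d$, take $C=1$ and $T\ge d^2$ so large that $|\mathcal R_{d,T}(1)^2/T-\kappa_d|\le1$. This sequence satisfies (2), so $\kappa_d/d\to2s_\star$.

Finally, every sequence satisfying (2) has a subsequence on which $d$ is constant or tends to infinity. The formula therefore holds along every such sequence. ∎

## Appendix B. Omitted Proofs for Section 4

### B.1 Useful Lemmas

Fix $I=[\alpha,m]$ with $0\le\alpha<m$. For a log-concave function $g$ on $I$, write $r_g=-(\ln g)'$. Let $f_0$ be continuous, positive and log-concave, with $r_{f_0}\in[0,1]$. For $z\in I$, define
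$$f_t(z)=\sup_{\mu:[0,t]\to I}f_0(\mu(0))\,L_\mu(\omega)\,e^{-\mathrm{Up}(\mu)-(z-\mu(t))_+}.$$

Call a measurable function $\phi:I\times\mathbb R\to\mathbb R$ *admissible* if it is uniformly Lipschitz and right-differentiable in $r$, and there are Lipschitz functions $A,B$ such that, for almost every $z$,
$$\phi(z,r)=A'(z)-A(z)r\quad(r\le0),\qquad\phi(z,r)=B(z)r-B'(z)\quad(r\ge1).\tag{14}$$
With $\partial_r$ denoting the right derivative, define
$$M(g)=A(\alpha)g(\alpha)+B(m)g(m)+\int_Ig(z)\,\phi(z,r_g(z))\,dz,$$
$$\mathcal L\phi(z,r)=\partial_r\phi(z,r)+z\big[\phi(z,r-1/z)-\phi(z,r)\big].$$

**Lemma 9.** *If $\phi$ is admissible, then $H(t)=\int M(f_t)\,d\omega$ is locally absolutely continuous, and for almost every $t$,*
$$H'(t)=\int\!\!\int_If_t(z)\,\mathcal L\phi(z,r_{f_t}(z))\,dz\,d\omega .$$

*Proof.* **The recursion.** Let $\Pi g(z)=\max_{z'\in I}g(z')e^{-(z-z')_+}$. By definition, $\Pi f_t=f_t$. At a point of $\omega$, the function $f$ changes to $\Pi(zf)$. Over an interval of length $\tau$ without points, it changes to $\Pi(e^{-\tau z}f)$. This is because replacing a path by its minimum on that interval increases neither its integral nor its total upward movement.

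**Invariance.** Let $g$ be Lipschitz on $I$, and positive and log-concave in its interior. Choose $z_0\le z_1$ so that $r_g\le0$ on $(\alpha,z_0)$, $r_g\in[0,1]$ on $(z_0,z_1)$, and $r_g\ge1$ on $(z_1,m)$. On these three intervals, $\Pi g$ equals $g(z_0)$, $g(z)$ and $g(z_1)e^{-(z-z_1)}$, respectively. In particular, every $f_t$ is log-concave with slope in $[0,1]$.

By (14), the integrand of $M(g)$ is $(Ag)'$ on the first interval and $-(Bg)'$ on the third. Hence
$$M(g)=A(z_0)g(z_0)+B(z_1)g(z_1)+\int_{z_0}^{z_1}g\,\phi(z,r_g)\,dz .$$
The same calculation applies to $\Pi g$, which agrees with $g$ on $[z_0,z_1]$. Thus $M(\Pi g)=M(g)$.

**The derivative.** By invariance, $M(f_t)$ is Lipschitz between points of $\omega$, with right derivative
$$\dot M(f)=-\alpha A(\alpha)f(\alpha)-mB(m)f(m)+\int_If\,(\partial_r\phi-z\phi)(z,r_f)\,dz .$$
At a point of $\omega$, it jumps to
$$M(zf)=\alpha A(\alpha)f(\alpha)+mB(m)f(m)+\int_Izf\,\phi(z,r_f-1/z)\,dz .$$
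These quantities are bounded by a constant times $\max\{m,1\}^{|\omega|}$, which is integrable. Under the unit-rate Poisson law, the compensation formula gives
$$\frac d{dt}\mathbb EM(f_t)=\mathbb E\big[\dot M(f_t)+M(zf_t)-M(f_t)\big].$$
Since $H(t)=e^t\,\mathbb EM(f_t)$ and $\dot M(f)+M(zf)=\int_If\,\mathcal L\phi(z,r_f)\,dz$, the lemma follows. ∎

For fixed $s>0$, define
$$\psi_1(z,r)=1+s\int_0^rW(z,r')\,dr',\qquad\psi_2(z,r)=\int_0^r\psi_1(z,r')\,dr' .$$
Thus $\psi_1=1$ and $\psi_2=r$ for $r\le0$.

**Lemma 10.** *For $r\ge0$, we have $W>0$, $\mathcal L\psi_1=s\psi_1$ and $\mathcal L\psi_2=s\psi_2$. The ratio*
$$q(z)=\frac{\psi_1(z,1)}{sW(z,1)}$$
*satisfies $q(z)\psi_1(z,1)>\psi_2(z,1)$ for $z>0$. As $z\to\infty$, $q(z)\to0$ and $W(z,1)=e^{o(z)}$.*

*Proof.* Differentiation gives $\partial_rw_j(z,r)=(z+s)w_j(z,r)-zw_{j-1}(z,r-1/z)$, with $w_{-1}=0$. So $\mathcal LW=sW$ for $r\ge0$, and $W(z,0)=1$. Integrating in $r$ shows that $\mathcal L-s$ maps the first and second integrals of $W$ to $1$ and $r$, respectively. Since $\mathcal L1=\mathcal Lr=0$, the two eigenvalue equations follow.

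Let $\beta>0$ solve $\beta+z(e^{-\beta/z}-1)=s$. Then $\beta\sim\sqrt{2sz}$ as $z\to\infty$. In terms of $\widetilde W(r)=e^{-\beta r}W(z,r)$, the equation $\mathcal LW=sW$ integrates to
$$\widetilde W(r)=1+ze^{-\beta/z}\int_{r-1/z}^r\widetilde W(r')\,dr'\qquad(r\ge0).$$
The solution of this renewal equation is
$$\widetilde W(r)=\sum_{n\ge0}e^{-n\beta/z}\Pr(U_1+\dots+U_n\le zr),$$
where the $U_i$ are independent and uniform on $[0,1]$. Hence $\widetilde W$ is nondecreasing and lies between $1$ and $(1-e^{-\beta/z})^{-1}$. This gives $W>0$, $W(z,1)=e^{o(z)}$ and $q\le e^{-\beta}/s+1/\beta\to0$.

Finally, fix $z$ and let $\chi(r)=q\psi_1(z,r)-\psi_2(z,r)$. This function is positive for $r\le0$, continuously differentiable for $r>0$, and satisfies $\chi'(1)=0$. Suppose its minimum on $[0,1]$ is nonpositive, and let $r_0>0$ be the leftmost minimizer. Then $\chi'(r_0)=0$ and $\chi(r_0-1/z)>\chi(r_0)$. So $\mathcal L\chi(r_0)>0\ge s\chi(r_0)$, a contradiction. Therefore $\chi(1)>0$. ∎

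### B.2 Proof of Lemma 7

Let $\varphi(r)=\frac14+(r-\frac12)^2$ on $[0,1]$, and $\varphi(r)=|r-\frac12|$ elsewhere. Then $\phi=e^{z/2}\varphi(r)$ is admissible, with $A=B=e^{z/2}$. Since $|\varphi'|\le1$, $\varphi''\le2$ and $\varphi\ge\frac14$,
$$\mathcal L\phi\le e^{z/2}\min\{1/z,2\}\le\min\{4/\alpha,8\}\,\phi .$$
Take $f_0=e^{-z/2}$, for which $H(0)=2+(m-\alpha)/4$. The boundary terms of $M$ are nonnegative, so Lemma 9 gives $H(t)\le H(0)e^{t\min\{4/\alpha,8\}}$.

The function $g=e^{z/2}f_t$ satisfies $|g'|\le g\,\varphi(r_{f_t})$. Hence
$$M(f_t)\ge g(\alpha)+g(m)+\int_I|g'|\ge2\max g\ge2\sup_\mu L_\mu(\omega)e^{-\mathrm{TV}(\mu)/2}.$$
The last step uses $\mathrm{Up}(\mu)-(\mu(t)-\mu(0))/2=\mathrm{TV}(\mu)/2$. Integrating over $\omega$ proves the lemma. ∎

### B.3 Proof of Proposition 5

**Growth estimates.** Cutting a path bounded by $m$ into two paths adds at most $m$ to the total of $V$. Hence $Z^{(m)}$ is supermultiplicative and $e^mZ^{(m)}$ is submultiplicative. Since $e^{-m}Z^{(m)}\le Y_m\le Z^{(m)}$, this gives
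$$e^{\rho(m)t-2m}\le Y_m(t)\le Z^{(m)}(t)\le e^{\rho(m)t}.\tag{15}$$
We also have
$$0<\rho(m)\le\min\{m,8\}.\tag{16}$$
These three bounds follow from $Z^{(m)}(t)>1$, from $L_\mu(\omega)\le m^{|\omega|}$, and from Lemma 7 with $\alpha=0$, respectively.

**The exact potential.** Take $I=[0,m]$ and $f_0=e^{-z}$. Then $\int f_t(0)\,d\omega=Z^{(m)}(t)$ and $\int f_t(m)\,d\omega=Y_m(t)$. Write $A=A_s$ and $B=B_s$, and set
$$\phi(z,r)=A'(z)\psi_1(z,r)-A(z)\psi_2(z,r)\qquad(r\le1).$$
By (5), its slope at $r=1$ is $B(z)$. Extend it affinely to $r\ge1$ with that slope. Lemma 10 gives $\mathcal L\phi=s\phi$ for $r\in[0,1]$, and the first condition in (14) is immediate.

The second condition in (14) amounts to $\phi(z,1)=B-B'$. With $W,\psi_1,\psi_2$ evaluated at $r=1$,
$$B-B'-\phi(z,1)=-s\big[(WA')'-WA'\big]-(\psi_1-\psi_2-\partial_z\psi_1)A.\tag{17}$$
The square bracket equals $e^{z+s}(D_sA')'$. For the other term, direct differentiation gives the key identity
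$$rw_j-\partial_zw_j=-\frac j{z^2}\,\partial_rw_j .$$
For $j\ge1$, the term $w_j$ vanishes at $r=j/z$. We may therefore differentiate under the integral sign and integrate term by term:
$$\psi_1-\psi_2-\partial_z\psi_1=s\int_0^1(rW-\partial_zW)\,dr=-\frac s{z^2}\sum_{j\le z}j\,w_j(z,1)=se^{z+s}\,\frac{\partial_sD_s}z .$$
So (17) vanishes by (1), and $\phi$ is admissible.

**The transform.** Since $A(0)=0$, Lemma 9 gives
$$H'(t)=sH(t)-sB(m)Y_m(t).$$
The initial slope is identically one, so $H(0)=B(0)=se^s$. Also $|H(t)|=O(Z^{(m)}(t))$, because $f_t\le f_t(0)$. For $s>\rho(m)$, (15) implies $e^{-st}H(t)\to0$. Integrating $(e^{-st}H)'$ yields
$$B_s(m)\int_0^\infty e^{-st}Y_m(t)\,dt=e^s .$$
In particular, $B_s(m)>0$ for $s>\rho(m)$. By (15), the integral diverges as $s\downarrow\rho(m)$. Since $B_s(m)$ is continuous in $s>0$, it vanishes at $s=\rho(m)$. ∎

### B.4 Proof of Theorem 6

The growth rates are suprema over $t$, so monotone convergence gives $\rho(m)\uparrow\sigma$ as $m\to\infty$. For $c\ge1$, scaling gives $Z^{(cm)}(t)\le Z^{(m)}(ct)$, and hence $\rho(m)\le\rho(cm)\le c\rho(m)$. Thus $\rho$ is continuous. By (16), it takes every value in $(0,\sigma)$, and $\sigma\le8$.

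**Case 1 ($s>\sigma$).** Proposition 5 gives $B_s(m)>0$ for every $m>0$. At a first positive zero $m$ of $A_s$, we would have $A_s'(m)\le0$, and so $B_s(m)\le0$ by (5). Hence there is no such zero.

**Case 2 ($0<s<\sigma$).** Write $A=A_s$ and $B=B_s$, and choose $m$ with $\rho(m)=s$. Then $B(m)=0$. Suppose that $A>0$ on $(0,\infty)$. Definition (5) and the identity $\phi(z,1)=B-B'$ can be written as
$$A'=qA+\frac B{sW},\qquad B'=(1-q)B-(q\psi_1-\psi_2)A,$$
with all functions evaluated at $r=1$.

Let $\Gamma(z)=\exp\int_m^zq$. By Lemma 10, $\Gamma(z)=e^{o(z)}$, and $e^{-z}\Gamma B$ is strictly decreasing. Since it vanishes at $m$, there is $c>0$ with $B\le-ce^z/\Gamma$ for $z\ge m+1$. Consequently,
$$\Big(\frac A\Gamma\Big)'=\frac B{sW\Gamma}\le-e^{z-o(z)} .$$
This makes $A$ negative for large $z$, a contradiction. So $A_s$ has a positive zero.

The two cases prove $\sigma=s_\star$. Finally, $A_s(z)=z$ on $[0,1]$, so
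$$B_s(1)=\frac{s^2e^{s+1}-1}{s+1}.$$
This is negative at $s=0.47$. By Proposition 5, $s_\star\ge\rho(1)>0.47$. ∎
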